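# Optimal Support Estimation with Non-uniform Privacy Concerns for Itemsets of Bounded Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xia, Yang, Chi and Muntz flip each item of a transaction independently, with its own randomization factor. They prove that raising a factor never increases the variance of their support estimator RE. This leaves open how small the error can be if the same per-item likelihood-ratio guarantees are met by some other randomization.

We answer this question for all itemsets of size at most $k$ simultaneously, up to a factor depending only on $k$. The answer holds for any number of items, any number of transactions and any factors in $(1/2,1)$. The attainable worst-case mean squared errors are described by fractional packings of blocks of items and a sum over the partitions of each itemset. RE realizes one term of this sum. A non-interactive algorithm, BR (Block Randomization), realizes the whole sum. A matching lower bound holds for all estimators and all protocols in which each person reports once, even adaptively. We do not show that BR runs in polynomial time. For the collection of all $k$-itemsets, when some factor is at most $3/4$, we give a closed form for the optimal largest error and a linear-time randomization that attains it, again up to a factor depending on $k$.

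## 1 Motivation

Some items in a transaction are more sensitive than others. In the framework of Xia, Yang, Chi and Muntz [17], the value of item $X$ is kept with probability $p_X>1/2$ and flipped with probability $\overline{p_X}=1-p_X$. Their main result, Theorem 2 of [17], says that the variance of an estimated support cannot go up when some $p_X$ is raised.

That theorem compares independent flipping only with itself. Put $\theta_X=p_X-\overline{p_X}$, and consider $N$ transactions and an itemset $\mathcal I$ of sensitive items. The variance of RE has order $N/\prod_{X\in\mathcal I}\theta_X^2$. If $\mathcal I$ were the only itemset of interest, each person could instead flip the single bit that tells whether $\mathcal I$ is present. This gives order $N/\min_{X\in\mathcal I}\theta_X^2$ under the same guarantee for every item. When many overlapping itemsets are wanted, they compete for the privacy budgets of their common items, and the best compromise is no longer evident.

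This paper makes three contributions.

1) We define *plans*, which share the budget $\theta_X^2$ of each item among the blocks containing it. A plan $\alpha$ gives each itemset a number $J_\alpha(\mathcal I)\ge\prod_{X\in\mathcal I}\theta_X^2$. Let $q_{\mathcal I}=\max_{X\in\mathcal I}\overline{p_X}$. For every plan, the BR algorithm estimates all supports of itemsets of size at most $k$ without bias and with variance at most $C_kNq_{\mathcal I}/J_\alpha(\mathcal I)$, where $C_k$ depends only on $k$ (Theorem 2).

2) We prove the converse. For every protocol with the same per-item guarantees in which each person reports once, there is a plan such that every estimator, for every such itemset, has worst-case mean squared error at least $C_k^{-1}\min\{N^2,Nq_{\mathcal I}/J_\alpha(\mathcal I)\}$ (Theorem 3).

3) We evaluate the optimum up to factors depending on $k$. For $k\le3$ it is given by a linear program. For the collection of all $k$-itemsets, with some factor at most $3/4$, it is given by a water-filling formula (Theorem 4).

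The gain over RE is unbounded for every fixed $k\ge2$. However, $C_k$ is large, and we claim no numerical gain for the moderate factors used in the experiments of [17].

Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 computes the variance of RE and introduces plans. Section 5 describes BR, and Section 6 proves the upper and lower bounds. Section 7 treats specific collections of itemsets and Section 8 concludes. Two propositions are proved in the appendix.

## 2 Related Work

[16] introduced the MASK algorithm with a single randomization factor, and [17] extended it to non-uniform factors. [10] measures privacy by the likelihood ratio between any two records, a condition now called local differential privacy. [1] optimizes the perturbation matrix under that condition, and [6] estimates marginals from randomized parities. [9] characterizes, up to logarithmic factors, the cost of any collection of linear queries in the non-interactive local model. The last four works use one budget for a whole record, whereas we have one constraint for each item.

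Our privacy condition is called coordinate differential privacy in [2], which also discusses the additional leakage caused by correlated items. It is a local form of the partial differential privacy of [11], whose algorithms assume a trusted curator.

[18], [3] and [15] are the closest later works. Under metric local privacy, [18] obtains error $O(N(2/\varepsilon^2)^k)$ for $k$-dimensional range queries by independent flips. It also formulates an optimization over Laplace mechanisms for general queries. [3] allows non-uniform levels $\varepsilon_X$ and proves that $N\prod_X\varepsilon_X^2$ governs the minimax rate for a joint moment, provided that each component passes through a separate channel. [15] fixes a partition of the attributes into groups and optimizes a mechanism for each group. Our lower bound places no such structural restriction on the randomization, and it is matched for every collection of itemsets of bounded size. We know of no earlier characterization of this kind.

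Several of our tools are borrowed. Releasing parities with unequal Gaussian noise appears in [13] for a trusted curator. Enforcing pure privacy by a Lipschitz extension of a log-density appears in [4]. Appendix A flips a sign together with the Gaussian variables attached to it and then applies concentration, in the manner of Ding and Zhuang [7]. Appendix B uses Föllmer's change of measure for Brownian motion (see [14]), and its sum over partitions was suggested by Latała's bounds for Gaussian chaoses [12]. The final testing argument is Le Cam's method, used for local privacy as in [8].

## 3 Problem Definition

Let $\Omega$ be a finite set of items. A transaction is a vector $x\in\{-1,1\}^\Omega$, where $x_X=1$ means that $X$ is present. For $B\subseteq\Omega$ let $\chi_B(x)=\prod_{X\in B}x_X$. The indicator that $x$ contains all of $B$ is

$$\mathbf 1_B(x)=2^{-|B|}\sum_{T\subseteq B}\chi_T(x).\tag{1}$$

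A dataset $\mathcal D$ consists of $N\ge1$ transactions, and the support of $\mathcal I$ is $S_{\mathcal I}=\sum_{x\in\mathcal D}\mathbf 1_{\mathcal I}(x)$.

We fix $k\ge1$. From now on, *itemsets* and *blocks* are nonempty subsets of $\Omega$ with at most $k$ elements. We also fix factors $R=\{p_X\mid X\in\Omega\}$ with $1/2<p_X<1$, and write

$$\theta_X=2p_X-1,\qquad \varepsilon_X=\ln\frac{p_X}{\overline{p_X}},\qquad q_{\mathcal I}=\max_{X\in\mathcal I}\overline{p_X},\qquad C_k=(10^5k^4)^k.$$

Note that $\theta_X=\tanh(\varepsilon_X/2)\le\varepsilon_X/2$. The symbol $\asymp_k$ denotes equality up to positive factors depending only on $k$.

**Definition 1** *A randomization operator $Q$ maps a transaction to a random report in a standard Borel space. It is **$R$-private** if $Q(E\mid x)\le e^{\varepsilon_X}Q(E\mid x')$ for every event $E$, every item $X$, and all $x,x'$ that differ only in $X$.* □

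Independent flipping with factors $R$ is $R$-private, and none of the constants $e^{\varepsilon_X}$ can be lowered for it. By chaining, an $R$-private operator satisfies the same worst-case likelihood-ratio bound as flipping for every pair of transactions.

**Definition 2** *In an **$R$-private protocol**, a public random seed is drawn, and then the $N$ transactions are randomized in order, once each, with fresh private randomness. Each operator is $R$-private and may depend measurably on the seed and the earlier reports. An **estimator** $\hat S_{\mathcal I}$ is any measurable function of the seed and the reports. Its **error** is*

$$\mathrm{Err}(\hat S_{\mathcal I})=\max_{\mathcal D}E\big[(\hat S_{\mathcal I}-S_{\mathcal I})^2\big].\qquad\square$$

We study two questions.

- Which errors can one $R$-private protocol achieve for all itemsets at once?
- How much does the best protocol gain from non-uniform factors?

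## 4 From RE to Plans

We begin with a routine calculation that serves as a baseline. Let $y_X\in\{0,1\}$ be the flipped value of item $X$, and put $u_X=(y_X-\overline{p_X})/\theta_X$. We call $u_X$ the *debiased bit*. Its mean is $\mathbf 1_{\{X\}}(x)$, and its variance $v_X=p_X\overline{p_X}/\theta_X^2$ satisfies

$$\frac1{4\theta_X^2}\le1+v_X=\frac{1+3\theta_X^2}{4\theta_X^2}\le\frac1{\theta_X^2}.\tag{2}$$

In particular, $E[u_X^2]\le\theta_X^{-2}$.

**Proposition 1** *The RE estimator satisfies*

$$Var(S^{RE}_{\mathcal I})=\sum_{f\subsetneq\mathcal I}S_f\prod_{X\in\mathcal I\setminus f}v_X,\qquad \mathrm{Err}(S^{RE}_{\mathcal I})\asymp_k\frac{Nq_{\mathcal I}}{\prod_{X\in\mathcal I}\theta_X^2},$$

*where $S_\emptyset=N$.*

*Proof.* Expand $\prod_{X\in\mathcal I}y_X=\prod_{X\in\mathcal I}(\theta_Xu_X+\overline{p_X})$ and sum over transactions. The sums of $\prod_{X\in f}u_X$ then satisfy recursion (4) of [17], so they are the RE estimates. One transaction contributes variance $\prod_{X\in\mathcal I}(\mathbf 1_{\{X\}}+v_X)-\mathbf 1_{\mathcal I}$, which gives the first formula. Its maximum over datasets is

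$$N\prod_{X\in\mathcal I}(1+v_X)\cdot\Big(1-\prod_{X\in\mathcal I}\Big(1-\frac{v_X}{1+v_X}\Big)\Big).$$

Since $\overline{p_X}/2\le v_X/(1+v_X)\le4\overline{p_X}$, the last factor lies between $q_{\mathcal I}/2$ and $4kq_{\mathcal I}$. Now apply (2). ∎

Because $v_X$ decreases in $p_X$, the first formula contains Theorem 2 of [17]. To describe all protocols, we replace the denominator in the second formula by a larger quantity.

**Definition 3** *An **allocation** $a$ assigns a number $a_B\ge0$ to each block $B$ so that, for every item $X$,*

$$a_{\{X\}}=\theta_X^2,\qquad\sum_{B\ni X,\ |B|\ge2}a_B\le\theta_X^2.$$

*A **plan** $\alpha$ is a finitely supported probability distribution on allocations. With $\Pi(\mathcal I)$ the set of partitions of $\mathcal I$, put*

$$J_a(\mathcal I)=\sum_{\pi\in\Pi(\mathcal I)}\ \prod_{B\in\pi}a_B,\qquad J_\alpha(\mathcal I)=E_{a\sim\alpha}\,J_a(\mathcal I).\qquad\square$$

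For example,

$$J_a(XYZ)=\theta_X^2\theta_Y^2\theta_Z^2+a_{XY}\theta_Z^2+a_{XZ}\theta_Y^2+a_{YZ}\theta_X^2+a_{XYZ}.$$

RE corresponds to the first term. Since $a_B\le1$ and $|\Pi(\mathcal I)|\le k^k$, every plan satisfies

$$\prod_{X\in\mathcal I}\theta_X^2\ \le\ J_\alpha(\mathcal I)\ \le\ k^k\min_{X\in\mathcal I}\theta_X^2.\tag{3}$$

The allocations form a compact set. So the vectors $J_\alpha=(J_\alpha(\mathcal I))_{\mathcal I}$ form a compact convex set, namely the convex hull of the vectors $J_a$. Consequently, for *any* random allocation $a$, the vector $E[J_a]$ equals $J_\alpha$ for some plan.

## 5 The BR Algorithm

The basic step of BR releases many overlapping parities at once. The privacy cost to an item should be the Euclidean norm of the signal strengths that involve it. Gaussian noise has this scaling, but its likelihood ratios are unbounded. The next proposition obtains the same scaling with bounded ratios and with no dependence on $|\Omega|$.

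**Proposition 2** *Let $\mathcal T$ be a family of blocks. Let $b_T>0$ for $T\in\mathcal T$ and $0<s_X\le1$ for $X\in\Omega$ satisfy $\sum_{T\ni X}b_T^2\le s_X^2$. There is a randomization operator with output $(\hat\chi_T)_{T\in\mathcal T}$ such that:*

*(i) changing item $X$ multiplies the probability of any event by at most $\exp(8\sqrt k\,s_X)$;*

*(ii) for every $x$ and $T$, $E[\hat\chi_T\mid x]=\chi_T(x)$ and $E[\hat\chi_T^2\mid x]\le12/b_T^2$.*

The operator is constructed in Appendix A.

**Randomization.** Given a plan $\alpha$, BR treats each transaction independently, as follows.

1. Draw an allocation $a$ from $\alpha$ and report it.
2. Report $k$ independent runs of the operator of Proposition 2, with
$$s_X=\frac{\theta_X}{8k^{3/2}},\qquad b_T^2=\frac1{64k^3}\sum_{B\supseteq T}2^{-|B|}a_B,\qquad\mathcal T=\{T\mid b_T>0\}.\tag{4}$$
3. Report an independently flipped copy of the transaction, with factors $p'_X$ given by $\ln(p'_X/\overline{p'_X})=\varepsilon_X-\theta_X$.

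**Theorem 1.** *The BR operator is well defined and $R$-private.*

*Proof.* A block $B\ni X$ has $2^{|B|-1}$ subsets containing $X$. Hence

$$\sum_{T\ni X}b_T^2=\frac1{128k^3}\sum_{B\ni X}a_B\le\frac{\theta_X^2}{64k^3}=s_X^2,$$

and Proposition 2 applies. Step 1 does not use the transaction. Given $a$, the remaining reports are independent, so their bounds on log-likelihood ratios add. For item $X$ the total is $k\cdot8\sqrt k\,s_X+(\varepsilon_X-\theta_X)=\varepsilon_X$. ∎

Let $\theta'_X=2p'_X-1$. From $\varepsilon_X-\theta_X\ge\varepsilon_X/2$, the concavity of $\tanh$ on $[0,\infty)$, and $\theta_X\le1$, we get

$$\theta'_X\ge\tanh(\varepsilon_X/4)\ge\theta_X/2,\qquad\overline{p'_X}=\frac1{1+e^{\varepsilon_X-\theta_X}}\le e\,\overline{p_X}.\tag{5}$$

**Estimation.** The estimate $S^{BR}_{\mathcal I}$ is the sum over transactions of a quantity $U_{\mathcal I}$, defined in two cases.

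- If $q_{\mathcal I}<1/4$, then $U_{\mathcal I}$ is the product over $X\in\mathcal I$ of the debiased bits from Step 3.
- If $q_{\mathcal I}\ge1/4$, choose a partition $\{B_1,\dots,B_m\}$ of $\mathcal I$ that maximizes $\prod_ia_{B_i}$. This maximum is positive, so every nonempty subset of each $B_i$ belongs to $\mathcal T$. Let $\hat\chi^{(i)}$ be the output of the $i$-th run in Step 2, with $\hat\chi^{(i)}_\emptyset=1$. Put
$$U_{\mathcal I}=\frac{J_a(\mathcal I)}{J_\alpha(\mathcal I)}\prod_{i=1}^mY_i,\qquad Y_i=2^{-|B_i|}\sum_{T\subseteq B_i}\hat\chi^{(i)}_T.\tag{6}$$

## 6 Bias, Variance and Optimality of the Support Estimator $S^{BR}_{\mathcal I}$

### 6.1 Bias

In the first case, $U_{\mathcal I}$ is a product of independent variables with means $\mathbf 1_{\{X\}}(x)$. In the second case, given $a$, the $Y_i$ are independent, and by (1) their means are $\mathbf 1_{B_i}(x)$. The ratio $J_a(\mathcal I)/J_\alpha(\mathcal I)$ has mean 1. In both cases $E[U_{\mathcal I}]=\mathbf 1_{\mathcal I}(x)$, so $S^{BR}_{\mathcal I}$ is unbiased.

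### 6.2 Variance

**Theorem 2.** *For every plan $\alpha$, every dataset of $N$ transactions and every itemset $\mathcal I$ with $1\le|\mathcal I|\le k$,*

$$Var(S^{BR}_{\mathcal I})\le C_k\,\frac{Nq_{\mathcal I}}{J_\alpha(\mathcal I)}.$$

*Proof.* Transactions are randomized independently, so it suffices to bound $Var(U_{\mathcal I})$.

Suppose $q_{\mathcal I}\ge1/4$. By Proposition 2 and (4), each variable averaged in $Y_i$, including the constant 1, has second moment at most $768k^32^{|B_i|}/a_{B_i}$. By convexity the same bound holds for $Y_i$. The chosen partition satisfies $\prod_ia_{B_i}\ge J_a(\mathcal I)/k^k$. Therefore

$$E\Big[\prod_iY_i^2\ \Big|\ a\Big]\le\frac{(1536k^4)^k}{J_a(\mathcal I)},\qquad E[U_{\mathcal I}^2]\le\frac{(1536k^4)^k\,E[J_a(\mathcal I)]}{J_\alpha(\mathcal I)^2}=\frac{(1536k^4)^k}{J_\alpha(\mathcal I)}.$$

Since $4q_{\mathcal I}\ge1$, this is at most $C_kq_{\mathcal I}/J_\alpha(\mathcal I)$.

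Suppose $q_{\mathcal I}<1/4$. Then $\theta_X>1/2$ for all $X\in\mathcal I$. By (5), each debiased bit has variance at most $16e\,q_{\mathcal I}\le44q_{\mathcal I}\le11$. Hence

$$Var(U_{\mathcal I})\le(1+44q_{\mathcal I})^k-1\le44k\,12^{k-1}q_{\mathcal I}.$$

As $J_\alpha(\mathcal I)\le k^k$ by (3), the claim follows again. ∎

Truncating $S^{BR}_{\mathcal I}$ to $[0,N]$ cannot increase its error. It gives an estimator with error at most $C_k\min\{N^2,Nq_{\mathcal I}/J_\alpha(\mathcal I)\}$.

### 6.3 Optimality

**Theorem 3.** *For every $R$-private protocol on $N$ transactions there is a plan $\alpha$ such that, for every itemset $\mathcal I$ with $1\le|\mathcal I|\le k$ and every estimator $\hat S_{\mathcal I}$,*

$$\mathrm{Err}(\hat S_{\mathcal I})\ge\frac1{C_k}\min\Big\{N^2,\ \frac{Nq_{\mathcal I}}{J_\alpha(\mathcal I)}\Big\}.$$

*Proof.* For a function $g$ on $\{-1,1\}^\Omega$, let $\hat g(\mathcal I)=2^{-|\Omega|}\sum_xg(x)\chi_{\mathcal I}(x)$. The heart of the proof is the following inequality, proved in Appendix B.

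**Proposition 3** *Let $g>0$ have average 1, and suppose $g(x)\le e^{\varepsilon_X}g(x')$ whenever $x,x'$ differ only in $X$. Put $A_k=(87k^3)^k$. Then there is a plan $\alpha$ such that $\hat g(\mathcal I)^2\le A_kJ_\alpha(\mathcal I)$ for all itemsets $\mathcal I$ simultaneously.*

*Choice of the plan.* Let $Q_n$ be the operator applied to the $n$-th transaction, given the past, and let $\overline{Q_n}=2^{-|\Omega|}\sum_xQ_n(\cdot\mid x)$. Let $g_n(x)$ be the density of $Q_n(\cdot\mid x)$ with respect to $\overline{Q_n}$, evaluated at the $n$-th report. Almost surely, $g_n$ satisfies the hypotheses of Proposition 3.

Let $P_0$ be the law of the seed and the reports when the transactions are independent and uniform. The nonnegative vectors dominated by some $A_kJ_\alpha$ form a compact convex set, which is therefore closed under taking expectations. So one plan $\alpha$ satisfies

$$\frac1N\sum_{n=1}^NE_0\big[\hat g_n(\mathcal I)^2\big]\le A_kJ_\alpha(\mathcal I)\quad\text{for all }\mathcal I.\tag{7}$$

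Fix $\mathcal I$ and an estimator $\hat S$. Abbreviate $J=J_\alpha(\mathcal I)$, $q=q_{\mathcal I}$ and $\mathrm{Err}=\mathrm{Err}(\hat S)$.

*A bound from one item.* Choose $X\in\mathcal I$ with $\overline{p_X}=q$. Let all other items be present in every transaction, and let the $N$ values of $X$ be independent fair bits. The likelihood of the reports is a product over transactions. So these bits remain independent given the seed and the reports. By Definition 1, each has posterior probability in $[\overline{p_X},p_X]$. The posterior variance of $S_{\mathcal I}$ is thus at least $Np_X\overline{p_X}$, and

$$\mathrm{Err}\ge Nq/2.\tag{8}$$

If $q<1/4$, then $J\ge4^{-k}$ by (3), and (8) proves the theorem. Assume from now on that $q\ge1/4$. Then (8) gives $N\le8\,\mathrm{Err}$.

*A bound from the parity of $\mathcal I$.* Put $\eta=\frac12\min\{1,(NA_kJ)^{-1/2}\}$. Let $P_\eta$ be the law of the seed and the reports when the transactions are independent with distribution $2^{-|\Omega|}(1+\eta\chi_{\mathcal I})$. Then

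$$\frac{dP_\eta}{dP_0}=\prod_{n=1}^N\big(1+\eta\,\hat g_n(\mathcal I)\big).$$

We have $|\hat g_n(\mathcal I)|\le1$. Also $E_0[\hat g_n(\mathcal I)]=0$, because $E_0[g_n(x)]=1$ for every $x$. Using $-\ln(1+t)\le-t+t^2$ for $|t|\le1/2$, together with (7),

$$KL(P_0\,\|\,P_\eta)\le N\eta^2A_kJ\le1/4.$$

By Pinsker's inequality, the measure $\min(P_0,P_\eta)$ has mass at least $1/2$.

The means $\mu_0,\mu_\eta$ of $S_{\mathcal I}$ under the two data distributions differ by $\Delta=N\eta2^{-|\mathcal I|}$. Integrating $(\hat S-\mu_0)^2+(\hat S-\mu_\eta)^2\ge\Delta^2/2$ against $\min(P_0,P_\eta)$ gives

$$E_0(\hat S-\mu_0)^2+E_\eta(\hat S-\mu_\eta)^2\ge\Delta^2/4.$$

Under either distribution $S_{\mathcal I}$ has variance at most $N/4$, so each term on the left is at most $2\,\mathrm{Err}+N/2$. Hence

$$12\,\mathrm{Err}\ \ge\ 4\,\mathrm{Err}+N\ \ge\ \frac1{16\cdot4^k}\min\Big\{N^2,\frac N{A_kJ}\Big\}.$$

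Since $q\le1$ and $192\cdot4^kA_k\le C_k$, the theorem follows. ∎

Together, Theorems 2 and 3 show that any $R$-private protocol can be replaced by truncated BR with a single plan. The error then grows by at most a factor $C_k^2$ on every itemset.

## 7 Results for Specific Collections of Itemsets

For a nonempty collection $\mathcal W$ of itemsets, let $\mathrm{OPT}(\mathcal W)$ be the infimum of $\max_{\mathcal I\in\mathcal W}\mathrm{Err}(\hat S_{\mathcal I})$ over all $R$-private protocols and estimators. Theorems 2 and 3 give

$$\mathrm{OPT}(\mathcal W)\asymp_k\min\{N^2,N/t^*\},\qquad t^*=\max_\alpha\min_{\mathcal I\in\mathcal W}\frac{J_\alpha(\mathcal I)}{q_{\mathcal I}}.\tag{9}$$

For $k\le3$, a partition has at most one block with two or more items, so $J_a$ is affine in $a$. A plan can then be replaced by its mean allocation. Thus $t^*$ is the value of a linear program: maximize $t$ over allocations subject to $J_a(\mathcal I)\ge tq_{\mathcal I}$ for all $\mathcal I\in\mathcal W$.

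For larger itemsets, products of several large blocks matter. Take $m\ge\theta^{-2}$ disjoint groups of $r\ge2$ items, all with $\theta_X=\theta\le1/2$. Let $\mathcal W$ consist of the unions of two groups, so that $k=2r$. Giving $a_B=\theta^2$ to each group yields $J_a\ge\theta^4$ on $\mathcal W$. Conversely, the average of $a_{\mathcal I}$ over $\mathcal W$ is at most $mr\theta^2/\binom m2\le4r\theta^2/m\le 4r\theta^4$, and every other partition contributes at most $\theta^4$. For large $N$ the optimum therefore has order $N/\theta^4$. RE gives order $N/\theta^{4r}$, and the one-block term alone gives at best order $Nm/\theta^2$.

When all $k$-itemsets are wanted, the optimum has a closed form.

**Theorem 4.** *Suppose $|\Omega|\ge k$ and $\min_Xp_X\le3/4$. Let $\theta_*=\min_X\theta_X$, and let $\beta$ be the unique solution of*

$$\sum_{X\in\Omega}\max\{\beta-\theta_X^2,\,0\}=1.$$

*For the collection $\mathcal W_k$ of all itemsets of size $k$,*

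$$\mathrm{OPT}(\mathcal W_k)\asymp_k\min\Big\{N^2,\ \frac N{\theta_*^2\,\beta^{k-1}}\Big\}.$$

*This order is attained by a non-interactive operator that uses $O(k|\Omega|)$ elementary operations and random draws per transaction.*

*Proof. Lower bound.* Let $X_*$ be an item attaining $\theta_*$. Every itemset containing it has $q_{\mathcal I}\ge1/4$. By Theorem 3, it suffices to find for each plan a $k$-itemset containing $X_*$ with $J_\alpha(\mathcal I)=O_k(\theta_*^2\beta^{k-1})$.

Let $L_0=\{X\mid\theta_X^2<\beta\}$ and $m=|L_0|$. Then $X_*\in L_0$ and $m\beta=1+\sum_{X\in L_0}\theta_X^2$. If $m<k$, then $\beta>1/k$ and (3) suffices.

If $m\ge k$, sum $J_a(\mathcal I)$ over the $k$-itemsets with $X_*\in\mathcal I\subseteq L_0$. Each term consists of one block containing $X_*$ and at most $k-1$ other blocks inside $L_0$. The sum is therefore at most

$$\Big(\sum_{B\ni X_*}a_B\Big)\Big(1+\sum_{B\subseteq L_0}a_B\Big)^{k-1}\le2\theta_*^2(2m\beta)^{k-1}.$$

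The same bound holds for $J_\alpha$. There are $\binom{m-1}{k-1}\ge(m/k)^{k-1}$ such itemsets, so one of them has $J_\alpha(\mathcal I)\le2\theta_*^2(2k\beta)^{k-1}$.

*Upper bound.* Let $L=\{X\mid\theta_X^2<\beta/2\}$ and $\ell=|L|$, so that $\ell\le2/\beta$. Perform Step 3 of BR. In addition, for each $r\le\min\{k,\ell\}$, shuffle $L$ and cut out $\lfloor\ell/r\rfloor$ disjoint blocks of size $r$. Report each such block $B$ together with the bit $\mathbf 1_B(x)$, flipped independently with log-odds $\theta_*/k$. The log-likelihood ratio for item $X$ is at most $\varepsilon_X-\theta_X+\theta_*\le\varepsilon_X$, so this operator is $R$-private.

Fix $\mathcal I\in\mathcal W_k$, and let $B=\mathcal I\cap L$ and $r=|B|$. If $r\ge1$, then $B$ is reported with probability

$$\rho=\lfloor\ell/r\rfloor\Big/\binom\ell r\ \ge\ \tfrac12\,\ell^{1-r}\ \ge\ \tfrac12(\beta/2)^{r-1}.$$

Estimate $\mathbf 1_B$ by its debiased bit divided by $\rho$ when $B$ is reported, and by 0 otherwise. This estimate is unbiased. By (2) and $\tanh(\theta_*/2k)\ge\theta_*/4k$, its second moment is at most $32k^2\theta_*^{-2}(2/\beta)^{r-1}$.

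Multiply it by the debiased bits from Step 3 of the items in $\mathcal I\setminus L$. By (2) and (5), each has second moment at most $4/\theta_X^2\le8/\beta$. The product is unbiased for $\mathbf 1_{\mathcal I}$, with second moment at most $32k^2\theta_*^{-2}(8/\beta)^{k-1}$. If $r=0$, use only the bits from Step 3 and bound one factor by $4/\theta_*^2$; the same bound results. Summing over transactions and truncating to $[0,N]$ completes the proof. ∎

Theorem 4 reveals a benefit of non-uniform factors that RE misses. Suppose $m\ge\max\{k,8\}$ sensitive items have $\theta_X=\theta$ with $\theta^2\le1/m$, and all other items have $\theta_X\ge1/2$. Let $|\Omega|\ge\theta^{-2}$ and $N\ge\theta^{-2k}$. Then $\beta=\theta^2+1/m$. If all items used the conservative factor, we would have $\beta=\theta^2+1/|\Omega|$. Table 1 follows from Proposition 1 and Theorem 4.

Table 1: Order of the largest error over all $k$-itemsets

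| | One conservative factor | Non-uniform factors |
|---|---|---|
| RE | $N/\theta^{2k}$ | $N/\theta^{2k}$ |
| Best protocol | $N/\theta^{2k}$ | $Nm^{k-1}/\theta^2$ |

Here, changing only the factors or only the protocol leaves the order of the error unchanged. Changing both reduces it by a factor of order $(m\theta^2)^{-(k-1)}$.

## 8 Conclusion and Future Direction

The theorem of [17] shows that relaxing the protection of an item cannot hurt RE. We have determined, up to a factor depending only on $k$, all the worst-case errors that one-report protocols can achieve on itemsets of size at most $k$ under given per-item guarantees.

Three questions remain. The density in Appendix A involves a maximum over $2^{|\Omega|}$ sign vectors, and we do not know a polynomial-time operator for arbitrary plans. We have not optimized $C_k$. Finally, our lower bound does not cover protocols that question a person repeatedly, or datasets that are promised to be sparse.

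## Appendix

### A Proof for Proposition 2

We use Gaussian concentration [5, Theorems 5.5 and 5.6]. If $\varphi$ is an $L$-Lipschitz function of a standard Gaussian vector, then for all real $t$ and all $u>0$,

$$E\,e^{t(\varphi-E\varphi)}\le e^{t^2L^2/2},\qquad P(\varphi-E\varphi\ge u)\le e^{-u^2/(2L^2)}.\tag{10}$$

**Construction.** Let $\lambda=4\sqrt k$, and let $\gamma$ be the standard Gaussian measure on $\mathbb R^{\mathcal T}$. For $\zeta\in\mathbb R^{\mathcal T}$ and $w\in\{-1,1\}^\Omega$, put

$$h(\zeta,w)=\sum_Tb_T\zeta_T\chi_T(w)+\lambda\sum_Xs_Xw_X,\qquad f(\zeta)=\max_wh(\zeta,w).$$

The function $f$ is Lipschitz, so there is a probability measure $\nu$ proportional to $e^f\gamma$. On input $x$, draw $\zeta\sim\nu$ and set $\sigma_T=\chi_T(x)\zeta_T$. The output is $\hat\chi_T=\sigma_T/c_T$, where $c_T=E_\nu[\zeta_T]$. We show below that $c_T>0$.

**Privacy.** The measure $\gamma$ is invariant under sign changes. Substituting $w_X\mapsto x_Xw_X$ in the maximum, we find that the density of $\sigma$ with respect to $\gamma$ is

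$$\frac1{E_\gamma e^f}\,\exp\ \max_w\Big(\sum_Tb_T\sigma_T\chi_T(w)+\lambda\sum_Xs_Xx_Xw_X\Big).$$

Changing $x_X$ changes the maximum by at most $2\lambda s_X=8\sqrt k\,s_X$. This proves (i).

**The maximizer.** Let $w^*(\zeta)$ maximize $h(\zeta,\cdot)$, with ties broken by a fixed order. We claim that for every item $X$,

$$\nu(w^*_X=-1)\le\frac1{4k}.\tag{11}$$

Let $f^+$ and $f^-$ be the maxima of $h$ over $w_X=1$ and $w_X=-1$ respectively. Let $\tau$ negate the coordinates $\zeta_T$ with $T\ni X$. Flipping $w_X$ together with these coordinates shows that $f^-(\zeta)=f^+(\tau\zeta)-2\lambda s_X$. So $w^*_X=-1$ implies

$$\varphi(\zeta):=f^+(\tau\zeta)-f^+(\zeta)\ge2\lambda s_X.$$

Fix all coordinates $\zeta_T$ with $X\notin T$. As functions of the remaining coordinates, $f$ and $f^+$ are $s_X$-Lipschitz, because $\sum_{T\ni X}b_T^2\le s_X^2$. The function $\varphi$ is odd and $2s_X$-Lipschitz in those coordinates. Under their standard Gaussian law, (10) and Jensen's inequality give

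$$P(\varphi\ge2\lambda s_X)\le e^{-\lambda^2/2}=e^{-8k},\qquad E\,e^{2f}\le e^{2Ef+2s_X^2}\le e^2(E\,e^f)^2.$$

Under $\nu$, their conditional law has density $e^f/E\,e^f$ with respect to that Gaussian law. By the Cauchy–Schwarz inequality, the conditional probability that $\varphi\ge2\lambda s_X$ is at most $e^{1-4k}\le1/(4k)$. Averaging over the fixed coordinates proves (11).

**Moments.** Almost everywhere, $\partial f/\partial\zeta_T=b_T\chi_T(w^*)$. By (11) and $|T|\le k$, we have $\chi_T(w^*)=1$ with $\nu$-probability at least $3/4$. Gaussian integration by parts now gives

$$c_T=E_\nu\Big[\frac{\partial f}{\partial\zeta_T}\Big]\ge\frac{b_T}2,\qquad E_\nu[\zeta_T^2]=1+E_\nu\Big[\zeta_T\frac{\partial f}{\partial\zeta_T}\Big]\le1+b_T\sqrt{E_\nu[\zeta_T^2]}.$$

Since $b_T\le1$, the second inequality implies $E_\nu[\zeta_T^2]\le3$. Thus $\hat\chi_T$ has mean $\chi_T(x)$ and second moment at most $12/b_T^2$, which is (ii). ∎

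### B Proof for Proposition 3

We express $\hat g(\mathcal I)$ as a sum over partitions of products of cumulants, with each block evaluated at a different time of a Brownian motion. The different times carry some independent noise. Averaging over that noise turns the squared cumulants into an allocation.

For a set $T$ of items, $\partial_T$ denotes differentiation once in each coordinate of $T$.

**Step 1: passing to Gaussian space.** Extend $g$ multilinearly to $[-1,1]^\Omega$. For an item $X$, write $g(u)=g_0(u)+u_Xg_1(u)$, where $g_0$ and $g_1$ do not depend on $u_X$. The hypothesis says that $|g_1|\le\theta_Xg_0$ at the vertices of the cube. By multilinearity this holds on the whole cube. In particular, $g\ge g_0/2$ when $|u_X|\le1/2$.

For $z\in\mathbb R^\Omega$ define $G(z)=g\big((\tfrac12\sin z_X)_{X\in\Omega}\big)$. This function is smooth, periodic and positive, and

$$|\partial_XG|\le\tfrac12|g_1|\le\theta_XG.\tag{12}$$

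Let $W$ be a standard Brownian motion in $\mathbb R^\Omega$. A standard Gaussian variable $Z$ has $E\sin Z=0$ and $E\cos Z=e^{-1/2}$. Expanding $g$ in monomials therefore gives

$$E[G(W_1)]=1,\qquad E[\partial_{\mathcal I}G(W_1)]=(2\sqrt e)^{-|\mathcal I|}\,\hat g(\mathcal I).\tag{13}$$

For $1\le r\le k+1$ put

$$t_r=\frac r{k+1},\qquad G_r(z)=E[G(z+W_1-W_{t_r})],\qquad F_r=\ln G_r.$$

These functions are smooth and periodic, so all their derivatives are bounded. Averaging (12) gives

$$|\partial_XF_r|\le\theta_X\quad\text{everywhere}.\tag{14}$$

Moreover, $\partial_TG_r(W_{t_r})$ is the conditional expectation of $\partial_TG(W_1)$ given the path up to time $t_r$.

**Step 2: one time for each block.** Order the items, and list the blocks $B_1,\dots,B_m$ of a partition in the order of their first items. Let $1\le r\le k+1$ and $|T|\le k+1-r$. Let $\Psi$ be a bounded function of the path up to time $t_r$. We claim that

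$$E[\Psi\,\partial_TG(W_1)]=\sum_{\{B_1,\dots,B_m\}\in\Pi(T)}E\Big[\Psi\,G(W_1)\prod_{i=1}^m\partial_{B_i}F_{r+i-1}(W_{t_{r+i-1}})\Big].\tag{15}$$

We use induction on $|T|$. For $T=\emptyset$ the only partition is empty, and the two sides agree. Otherwise let $X$ be the first item of $T$. Applying the Leibniz rule to $\partial_XG_r=(\partial_XF_r)\,G_r$ gives

$$\partial_TG_r=\sum_{X\in B\subseteq T}\partial_BF_r\cdot\partial_{T\setminus B}G_r.$$

Using the conditional expectation property before and after this expansion, we obtain

$$E[\Psi\,\partial_TG(W_1)]=\sum_{X\in B\subseteq T}E\big[\Psi\,\partial_BF_r(W_{t_r})\,\partial_{T\setminus B}G(W_1)\big].$$

Apply the induction hypothesis to each term, with $r+1$, $T\setminus B$ and $\Psi\,\partial_BF_r(W_{t_r})$ in place of $r$, $T$ and $\Psi$. This proves (15).

Let $\tilde P$ be the probability measure with density $G(W_1)$, and let $\tilde E$ denote its expectation. Taking $r=1$ and $\Psi=1$ in (15) gives

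$$E[\partial_{\mathcal I}G(W_1)]=\sum_{\{B_1,\dots,B_m\}\in\Pi(\mathcal I)}\tilde E\Big[\prod_{i=1}^m\partial_{B_i}F_i(W_{t_i})\Big].\tag{16}$$

**Step 3: extracting independent noise.** The bridge values $(W_{t_r}-t_rW_1)_{r\le k}$ are independent of $W_1$. The density of $\tilde P$ depends only on $W_1$, so under $\tilde P$ they are still independent of $W_1$ and have the same Gaussian law.

The bridges of different items are independent. Each has the $k\times k$ covariance matrix $\Sigma(r,s)=\min(t_r,t_s)-t_rt_s$. The inverse of $\Sigma$ is $k+1$ times the tridiagonal matrix with 2 on the diagonal and $-1$ beside it. Its eigenvalues are therefore at most $4(k+1)\le8k$. With $\delta=1/(8k)$, the matrix $\Sigma-\delta\,\mathrm{Id}$ is positive semidefinite.

It follows that under $\tilde P$,

$$(W_{t_r})_{r\le k}\quad\text{has the same law as}\quad(V_r+\sqrt\delta\,Z_r)_{r\le k},$$

where $Z_1,\dots,Z_k$ are independent standard Gaussian vectors in $\mathbb R^\Omega$, independent of $V=(V_1,\dots,V_k)$. Here $V_r$ is $t_rW_1$ plus the $r$-th component of an independent Gaussian family with covariance $\Sigma-\delta\,\mathrm{Id}$ in each item. Define

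$$K_{r,B}=E\big[\partial_BF_r(V_r+\sqrt\delta\,Z_r)\ \big|\ V\big].$$

The factors of each product in (16) involve different $Z_i$, so they are independent given $V$. Together with (13), this yields

$$\hat g(\mathcal I)=(2\sqrt e)^{|\mathcal I|}\ E\Big[\sum_{\{B_1,\dots,B_m\}\in\Pi(\mathcal I)}\ \prod_{i=1}^mK_{i,B_i}\Big].\tag{17}$$

The random variables $K_{r,B}$ do not depend on $\mathcal I$.

**Step 4: the allocation.** Fix $r\le k$ and *any* item $X$. For a block $B\ni X$, Gaussian integration by parts in the coordinates of $B\setminus\{X\}$ gives

$$\delta^{(|B|-1)/2}K_{r,B}=E\Big[\partial_XF_r(V_r+\sqrt\delta\,Z_r)\prod_{Y\in B\setminus\{X\}}Z_{r,Y}\ \Big|\ V\Big].$$

As $B$ varies, the monomials on the right are orthonormal. By Bessel's inequality and (14), for every value of $V$,

$$\sum_{B\ni X}\delta^{|B|-1}K_{r,B}^2\le\theta_X^2.\tag{18}$$

Define

$$a_{\{X\}}=\theta_X^2,\qquad a_B=\frac1k\sum_{r=1}^k\delta^{|B|-1}K_{r,B}^2\quad(2\le|B|\le k).$$

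By (18), $a$ is a random allocation. For all $r$ and $B$ we have $K_{r,B}^2\le(8k^2)^{|B|-1}a_B$. For singletons this follows from (18), and for larger blocks it follows from the definition of $a_B$.

Finally, apply Jensen's inequality to (17), and the Cauchy–Schwarz inequality to its at most $k^k$ summands:

$$\hat g(\mathcal I)^2\le(4e)^k\,k^k\,(8k^2)^k\,E[J_a(\mathcal I)]\le(87k^3)^k\,E[J_a(\mathcal I)].$$

As noted at the end of Section 4, $E[J_a]=J_\alpha$ for some plan $\alpha$. This plan works for all itemsets at once. ∎
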